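\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\def\Cin{C_{\text{in}}}
\def\Cout{C_{\text{out}}}

\begin{document}
\title{A Short Proof of the Optimal Trade-Off\\ for Inexact Proximal Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
In this note, we return to a question of Machart, Anthoine and Baldassarre: how should an inexact proximal-gradient method spend its inner iterations in order to certify a given accuracy at the least cost? Their answer consists of four propositions, each with its own derivation. We obtain all four scenarios, at every accuracy, by summing a single inequality in one variable. Their two results on basic schemes are recovered unchanged. The two on accelerated schemes cannot be proved as printed, and we prove corrected versions. One contains misprints. The other, which asserts that a constant number of inner iterations is optimal, is false, although we show that this strategy loses at most a factor $2/\sqrt e<1.22$.

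\section{Introduction}

Many estimation tasks in machine learning and imaging take the form
\begin{equation}\label{comp}
\min_x f(x):=g(x)+h(x),
\end{equation}
with $g$ convex, $\nabla g$ $L$-Lipschitz, and $h$ closed, proper and convex. Proximal-gradient methods \cite{BT} solve \eqref{comp} through repeated calls to the proximity operator of $h$. When that operator is itself computed iteratively, someone has to decide how long each inner loop runs.

The analyses in \cite{SLB,VSBV} describe how the inner errors propagate. Starting from \cite{SLB}, Machart, Anthoine and Baldassarre \cite{MAB} minimized the total work subject to a bound on the final error. Their main result (Propositions 3 to 6 in \cite{MAB}) covers basic or accelerated outer loops, with sub-linear or linear inner rates. Its proof takes the scenarios in turn. It uses three changes of variables, two quadratic inequalities and, in the last scenario, a Karush--Kuhn--Tucker system with $k+1$ multipliers for $k$ outer iterations, solved through nested cases.

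The closest later work we know is that of Van Dessel and Glineur \cite{VG}. They fix the number of outer iterations and minimize the error under a budget, for a large family of oracles, reaching closed forms by way of an ordering theorem for allocation problems. Non-constant schedules for accelerated methods appear there, and optimal schedules for inexact gradients are studied in \cite{LT}. More broadly, for a fixed number of outer iterations the question is one of separable resource allocation, whose truncated ``water-filling'' solutions are classical \cite{Pat,DSP}.

Our proof borrows that truncated form, together with Everett's observation \cite{Eve} that a minimizer of a Lagrangian is optimal for the budget it consumes. Neither idea is ours, and we prove what we need of them. The contribution is the reduction that lets them settle everything at once: both inner rates obey the same differential equation, so one formula gives the schedule in all four scenarios, and the sign of one derivative verifies it. No theorem on the existence of multipliers, no system of optimality conditions and no ordering theorem is involved.

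Sections~\ref{sec:set} and~\ref{sec:pb} recall the model and put the four scenarios in a common form. Section~\ref{sec:res} states the optimal strategies and lists the differences with \cite{MAB}. Section~\ref{sec:ex} gives a counterexample to Proposition 5 of \cite{MAB} that can be checked by hand. The appendix contains the complete proofs.

\section{Setting}\label{sec:set}

\subsection{Inexact Proximal Methods}
Let $x^*$ minimize $f$, let $y_0=x_0$, and write $R=\|x_0-x^*\|$. The $i$-th outer iteration returns a point $x_i$ that minimizes
\[
x\mapsto \tfrac L2\big\|x-y_{i-1}+\tfrac1L\nabla g(y_{i-1})\big\|^2+h(x)
\]
up to an additive error $\epsilon_i$. The \emph{basic} scheme then sets $y_i=x_i$, and the \emph{accelerated} scheme sets $y_i=x_i+\frac{i-1}{i+2}(x_i-x_{i-1})$.

\subsection{Convergence Rates}
Put $w_i=1$ for the basic scheme and $w_i=i$ for the accelerated one. The next result explains where the problem comes from. Our proofs do not use it.

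\begin{proposition}[Propositions 1 and 2 in \cite{SLB}]\label{p:rates}
For $k\ge1$, let
\[
\Delta_k=R+2\sum_{i=1}^k w_i\sqrt{\frac{2\epsilon_i}{L}}+\sqrt{\sum_{i=1}^k\frac{2w_i^2\epsilon_i}{L}}.
\]
The basic scheme satisfies $f(\frac1k\sum_{i=1}^kx_i)-f(x^*)\le\frac{L}{2k}\Delta_k^2$, and the accelerated scheme satisfies $f(x_k)-f(x^*)\le\frac{2L}{(k+1)^2}\Delta_k^2$.
\end{proposition}

\section{Defining the Problem}\label{sec:pb}

\subsection{Parameterizing the Error}
In the model of \cite{MAB}, running $l_i$ inner iterations gives $\epsilon_i=A\varphi(l_i)^2$, where $A>0$ and $\varphi$ is one of the two functions below. We attach three positive constants to each.
\[
\begin{array}{l|c|ccc}
 &\varphi(l)&q&s&c\\\hline
\text{sub-linear }(\alpha>0)&l^{-\alpha/2}&1&\alpha/(\alpha+2)&\alpha/2\\
\text{linear }(0<\gamma<1)&(1-\gamma)^{l/2}&\sqrt{1-\gamma}&1&-\frac12\ln(1-\gamma)
\end{array}
\]
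In both cases $\varphi$ is a decreasing bijection from $[1,\infty)$ onto $(0,q]$, and
\begin{equation}\label{ode}
\varphi'=-c\,\varphi^{1/s}.
\end{equation}

\subsection{Parameterized Bounds and Cost}
Bounding the Euclidean norm in $\Delta_k$ by the $\ell_1$ norm gives the four bounds of \cite{MAB}:
\[
B(k,\{l_i\})=\Big(R+3\sqrt{\tfrac{2A}{L}}\sum_{i=1}^kw_i\varphi(l_i)\Big)^2\times
\begin{cases}L/(2k)&\text{(basic)},\\ 2L/(k+1)^2&\text{(accelerated)}.\end{cases}
\]
Fix an accuracy $\rho>0$ and let
\[
C(k)=\frac{\sqrt L}{3\sqrt{2A}}\Big(\sqrt{\tfrac{2k\rho}{L}}-R\Big),\qquad
D(k)=\frac{\sqrt L}{3\sqrt{2A}}\Big(\sqrt{\tfrac{\rho}{2L}}\,(k+1)-R\Big).
\]
Write $E=C$ for the basic scheme and $E=D$ for the accelerated one. Then $B\le\rho$ is equivalent to $\sum_iw_i\varphi(l_i)\le E(k)$. With unit costs $\Cin>0$ and $\Cout\ge0$ for inner and outer iterations, the problem is
\begin{equation}\label{pb}
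\min_{k\in\mathbb N^*,\ \{l_i\}\in[1,\infty)^k}\ \Cin\sum_{i=1}^kl_i+k\Cout
\qquad\text{s.t. }\sum_{i=1}^kw_i\varphi(l_i)\le E(k).
\end{equation}
The $l_i$ are real, as in the four propositions of \cite[Section 4.1]{MAB}. A feasible schedule of length $k$ exists exactly when $E(k)>0$. We call such $k$ \emph{admissible}. They form a half-line of integers, over which every $\argmin_k$ below is taken.

\section{Results}\label{sec:res}

\subsection{Optimal Strategies}

\subsubsection*{All scenarios}
For $t\ge0$, let
\[
H_k(t)=\sum_{i=1}^kw_i\min\{q,\;t\,w_i^{-s}\}.
\]
This continuous function increases strictly from $0$ to $q\sum_{i\le k}w_i$ on $[0,qw_k^s]$, and is constant afterwards. If $0<E(k)<q\sum_{i\le k}w_i$, let $t(k)$ be the unique solution of $H_k(t)=E(k)$. For the other admissible $k$, let $t(k)=+\infty$.

\begin{proposition}[Any out, any in]\label{p:all}
For every $\rho>0$ and every admissible $k$, the unique cheapest feasible schedule of length $k$ is given by
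\begin{equation}\label{sched}
\varphi(l_i^*)=\min\{q,\;t(k)\,w_i^{-s}\}.
\end{equation}
Its cost $G(k)$ attains a minimum over $k$. The solutions of \eqref{pb} are exactly the schedules \eqref{sched} whose length $k^*$ minimizes $G$.
\end{proposition}

The next four statements spell out \eqref{sched}. They carry the same numbers as their counterparts in \cite{MAB}.

\subsubsection*{Scenarios 1 and 2: basic out}

\begin{proposition}[Basic out, sub-linear in]\label{p:bs}
For $\rho<6\sqrt{2LA}\,R$, the solutions of \eqref{pb} are the constant schedules
\[
l_i^*=\Big(\frac{C(k^*)}{k^*}\Big)^{-2/\alpha},\qquad
k^*\in\argmin_k\ k\Cin\Big(\frac{C(k)}{k}\Big)^{-2/\alpha}+k\Cout .
\]
\end{proposition}

\begin{proposition}[Basic out, linear in]\label{p:bl}
For $\rho<6\sqrt{2LA(1-\gamma)}\,R$, the solutions of \eqref{pb} are the constant schedules
\[
l_i^*=\frac{2\ln(C(k^*)/k^*)}{\ln(1-\gamma)},\qquad
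k^*\in\argmin_k\ \frac{2k\Cin\ln(C(k)/k)}{\ln(1-\gamma)}+k\Cout .
\]
\end{proposition}

\subsubsection*{Scenarios 3 and 4: accelerated out}
Here the hypothesis on the accuracy is
\begin{equation}\label{thr}
\rho<\Big(\sqrt{12\sqrt{2LA}\,qR}-3q\sqrt A\Big)^2 .
\end{equation}
Let $T_k(n)=\frac{n(n+1)}2+n^s\sum_{i=n+1}^ki^{1-s}$. We will see that under \eqref{thr}, each admissible $k$ has a unique $n=n(k)\in\{1,\dots,k\}$ with
\begin{equation}\label{nk}
qT_k(n-1)\le D(k)<qT_k(n),
\end{equation}
and that
\begin{equation}\label{tk}
t(k)=\frac{D(k)-q\,n(n-1)/2}{\sum_{i=n}^ki^{1-s}} .
\end{equation}

\begin{proposition}[Accelerated out, sub-linear in; corrected]\label{p:as}
Under \eqref{thr}, the solutions of \eqref{pb} are
\[
l_i^*=\begin{cases}1&\text{for }i<n(k^*),\\
t(k^*)^{-2/\alpha}\;i^{2/(\alpha+2)}&\text{for }n(k^*)\le i\le k^*,\end{cases}
\]
\[
k^*\in\argmin_k\ k\Cout+\Cin\Big(n(k)-1+t(k)^{-2/\alpha}\sum_{i=n(k)}^ki^{2/(\alpha+2)}\Big).
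\]
\end{proposition}

For a linear inner rate, $T_k(n)=n(2k+1-n)/2$, so \eqref{nk} is the definition of $n(k)$ in \cite{MAB}. The denominator of \eqref{tk} is then $k+1-n$.

\begin{proposition}[Accelerated out, linear in; corrected]\label{p:al}
Under \eqref{thr}, the solutions of \eqref{pb} are
\[
l_i^*=\begin{cases}1&\text{for }i<n(k^*),\\
\frac{2}{\ln(1-\gamma)}\ln\frac{t(k^*)}{i}&\text{for }n(k^*)\le i\le k^*,\end{cases}
\]
\begin{align*}
k^*\in\argmin_k\ \Big\{&k\Cout+\Cin(n(k)-1)\\
&+\frac{2\Cin}{\ln(1-\gamma)}\Big((k+1-n(k))\ln t(k)-\ln\frac{k!}{(n(k)-1)!}\Big)\Big\}.
\end{align*}
\end{proposition}

\begin{proof}[Sketch of proof (details are in the appendix)]
Put $\lambda=t(k)^{-1/s}/c$. By \eqref{ode}, $l_i^*$ is the only minimizer of $l+\lambda w_i\varphi(l)$ on $[1,\infty)$. Summing over $i$ gives Proposition~\ref{p:all}. The thresholds on $\rho$ serve only to make $t(k)$ finite, and the explicit formulas follow by substitution.
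\end{proof}

\begin{remark}
Proposition~\ref{p:all} has no threshold, so it also covers the large values of $\rho$ that \cite{MAB} treats as separate cases.
\end{remark}

\subsection{Comments and Interpretation of the Results}

\subsubsection*{Differences with the original statements}
Propositions~\ref{p:bs} and~\ref{p:bl} are those of \cite{MAB}.

Proposition~\ref{p:as} has the original hypothesis but a different conclusion. In \cite{MAB} the solution is said to be the constant schedule $l_i=\bar l(\bar k)$ of length $\bar k$, where
\begin{equation}\label{const}
\bar l(k)=\Big(\frac{2D(k)}{k(k+1)}\Big)^{-2/\alpha},\qquad
\bar k\in\argmin_k\ k\big(\Cin\bar l(k)+\Cout\big).
\end{equation}
The derivation there drops a factor $1/i$ when differentiating $(n_i/i)^{-2/\alpha}$ with respect to $n_i$. The true optimum is non-constant whenever $k^*\ge2$. This is forced as soon as $\rho\le LR^2/2$, since $D(1)\le0$ then.

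Proposition~\ref{p:al} repairs three misprints. The formula for $l_i^*$ in \cite{MAB} lacks the division by $i$, which is present at an intermediate step of its proof. The cost has $n(k)!$ in place of $(n(k)-1)!$. Finally, the threshold has $3\sqrt A$ in place of $3q\sqrt A$. When the quantity squared in the printed threshold is non-negative, the printed hypothesis implies \eqref{thr}. Otherwise it may be insufficient: it holds for $3q\sqrt A<\sqrt\rho<3\sqrt A$ and small $R$, where $k=l_1=1$ is optimal and $n(1)$ does not exist. Proposition~\ref{p:all} gives the solution in that range too.

\subsubsection*{Finding the number of outer iterations}
Remark 3 of \cite{MAB} asserts, without proof, that the cost first decreases and then increases with $k$. For integer $k$, the inequality behind Proposition~\ref{p:all} gives more.

\begin{proposition}[Convexity of the cost]\label{p:cvx}
In all four scenarios and for every $\rho>0$, the sequence $G$ is convex on the admissible integers. In particular, the first admissible $k$ with $G(k+1)\ge G(k)$ is optimal.
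\end{proposition}

\subsubsection*{Constant number of inner iterations}
The practical advice of \cite{MAB} survives in the third scenario, in an approximate form.

\begin{proposition}[Price of a constant schedule]\label{p:price}
In the setting of Proposition~\ref{p:as}, strategy \eqref{const} is optimal among constant schedules, and it costs at most $2/\sqrt e$ times the optimal value of \eqref{pb}.
\end{proposition}

\section{A Numerical Counterexample}\label{sec:ex}
Consider the third scenario with $\alpha=L=R=2$ and $A=\rho=4$. The hypothesis of Proposition 5 in \cite{MAB} holds, since $4<(\sqrt{96}-6)^2$. We have $D(k)=(k-1)/6$, so the admissible integers are $k\ge2$, and for these
\[
\bar l(k)=\frac{3k(k+1)}{k-1}=18+\frac{3(k-2)(k-3)}{k-1}\ge18 .
\]
Whatever the unit costs, \eqref{const} therefore selects $\bar k=2$ and the schedule $(18,18)$. For $k=2$ the constraint reads $1/l_1+2/l_2\le1/6$. The schedule $(15,20)$ satisfies it with $35$ inner iterations instead of $36$. Thus the printed statement fails both for real and for integer $l_i$. Formula \eqref{sched} gives $(6+6\sqrt2,\,12+6\sqrt2)$, whose sum is about $34.97$.

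\section{Conclusion and future work}
One inequality in one variable determines the optimal schedules in the four scenarios of \cite{MAB} and shows that their cost is convex in the number of outer iterations. Constant schedules are optimal for basic schemes, because all errors carry the same weight. Acceleration gives more weight to late errors, and the optimal schedule grows accordingly. As in \cite{MAB}, optimality refers to the bound $B$. The same question for the exact worst-case error is not addressed here.

\section{Appendix}

\subsection*{Proof of Proposition~\ref{p:all}}
Fix an admissible $k$. Let $t=t(k)$ and $\lambda=t^{-1/s}/c$, with $\lambda=0$ if $t=+\infty$. Define $l_i^*$ by \eqref{sched} for every $i\ge1$, and put $\psi_i(l)=l+\lambda w_i\varphi(l)$. By \eqref{ode},
\[
\psi_i'(l)=1-\Big(\frac{\varphi(l)}{t\,w_i^{-s}}\Big)^{1/s}.
\]
This is negative for $1\le l<l_i^*$ and positive for $l>l_i^*$, so $l_i^*$ is the only minimizer of $\psi_i$ on $[1,\infty)$. Hence every feasible schedule, of any length $j$, satisfies
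\begin{equation}\label{key}
\sum_{i=1}^jl_i\ \ge\ \sum_{i=1}^j\psi_i(l_i)-\lambda E(j)\ \ge\ \sum_{i=1}^j\psi_i(l_i^*)-\lambda E(j)=:M(j).
\end{equation}
Take $j=k$. By the definition of $t$, the schedule $\{l_i^*\}_{i=1}^k$ is feasible, and either its constraint is tight or $\lambda=0$. It therefore turns both inequalities into equalities. For any other feasible schedule of length $k$, the second inequality is strict. Finally, $G(k)\ge k\Cin\to\infty$, so $G$ attains its minimum. \qed

\subsection*{Proof of Propositions~\ref{p:bs} to~\ref{p:al}}

\paragraph*{Thresholds.}
Let $a=\sqrt{2L}\,R$ and $b=3q\sqrt A$, and take all $l_i=1$. The inequality of arithmetic and geometric means (AM--GM), together with $k\ge1$, gives
\begin{align*}
\sqrt B&=\frac{a}{2\sqrt k}+b\sqrt k\ \ge\ \sqrt{2ab}&&\text{(basic)},\\
\sqrt B&=\frac{a}{k+1}+bk\ \ge\ \max\{2\sqrt{ab}-b,\ b\}\ \ge\ |2\sqrt{ab}-b|&&\text{(accelerated)}.
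\end{align*}
The squares of the right-hand sides are the stated thresholds. Below them, this schedule is infeasible for every $k$, that is, $E(k)<q\sum_{i\le k}w_i$. So for each admissible $k$ we have $H_k(t(k))=E(k)$ and $0<t(k)<qw_k^s$.

\paragraph*{Basic out.}
Here $H_k(t)=kt$ on $[0,q]$, so $\varphi(l_i^*)=t(k)=C(k)/k$ for all $i$.

\paragraph*{Accelerated out.}
Exactly one $n\in\{1,\dots,k\}$ satisfies $q(n-1)^s\le t(k)<qn^s$. Since $H_k$ is strictly increasing on $[0,qk^s]$ and $H_k(qm^s)=qT_k(m)$ for $m=0,\dots,k$, this condition is \eqref{nk}. By \eqref{sched}, $\varphi(l_i^*)=q$ for $i<n$ and $\varphi(l_i^*)=t(k)\,i^{-s}$ for $i\ge n$. The equation $H_k(t(k))=D(k)$ now reads
\[
q\,\frac{n(n-1)}2+t(k)\sum_{i=n}^ki^{1-s}=D(k),
\]
which is \eqref{tk}.

\medskip
It remains to apply $\varphi^{-1}(u)=u^{-2/\alpha}$ or $\varphi^{-1}(u)=2\ln u/\ln(1-\gamma)$. This gives the stated $l_i^*$, and $G(k)=\Cin\sum_il_i^*+k\Cout$ is the stated function of $k$. In the fourth scenario we use $\prod_{i=n}^ki=k!/(n-1)!$. \qed

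\medskip
The main result is now proved. The two proofs below concern the complements.

\subsection*{Proof of Proposition~\ref{p:cvx}}
Write $G(j)=\Cin V(j)+j\Cout$, where $V(j)$ is the least feasible value of $\sum_{i\le j}l_i$. Let $k-1$ be admissible, and let $M$ be the sequence built from $k$ in \eqref{key}. Then $V\ge M$ and $V(k)=M(k)$. Since $w_i$ is non-decreasing in $i$, so is $\psi_i(l_i^*)=\min\psi_i$. Since $E$ is also concave, $M$ is convex. Hence
\[
V(k-1)+V(k+1)\ge M(k-1)+M(k+1)\ge2M(k)=2V(k).
\]
So $V$ and $G$ are convex. \qed

\subsection*{Proof of Proposition~\ref{p:price}}
Fix an admissible $k$. Let $u_i=i/(k+1)$ and $\pi_i=2u_i/k$, so that $\sum_i\pi_i=1$. The constraint reads $\sum_i\pi_il_i^{-\alpha/2}\le\bar l(k)^{-\alpha/2}$, and $\bar l(k)>1$ under \eqref{thr}. Thus $\bar l(k)$ is the smallest feasible constant, which proves the first claim.

For any feasible schedule, weighted AM--GM applied to the constraint gives $\prod_il_i^{\pi_i}\ge\bar l(k)$. A second application gives, with $\eta(u)=-u\ln u$,
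\[
\sum_{i=1}^kl_i\ \ge\ \prod_{i=1}^k\Big(\frac{l_i}{\pi_i}\Big)^{\pi_i}\ \ge\ \bar l(k)\,\frac k2\,\exp\Big(\frac2k\sum_{i=1}^k\eta(u_i)\Big).
\]
Now $u_i$ is the mean of the $i$-th smallest of $k$ independent uniform variables on $[0,1]$, and $\eta$ is concave. By Jensen's inequality, $\sum_i\eta(u_i)\ge k\int_0^1\eta=k/4$. Therefore $k\bar l(k)\le\frac2{\sqrt e}\sum_il_i$, and so $k(\Cin\bar l(k)+\Cout)\le\frac2{\sqrt e}G(k)$. Minimizing both sides over $k$ ends the proof. \qed

\begin{thebibliography}{9}

\bibitem{BT}
A.~Beck and M.~Teboulle.
A fast iterative shrinkage-thresholding algorithm for linear inverse problems.
\emph{SIAM Journal on Imaging Sciences}, 2(1):183--202, 2009.

\bibitem{DSP}
A.~A. D'Amico, L.~Sanguinetti, and D.~P. Palomar.
Convex separable problems with linear and box constraints in signal processing and communications.
arXiv:1407.4477, 2014.

\bibitem{Eve}
H.~Everett III.
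Generalized Lagrange multiplier method for solving problems of optimum allocation of resources.
\emph{Operations Research}, 11(3):399--417, 1963.

\bibitem{LT}
Y.~Liu and S.~Davanloo Tajbakhsh.
Nonasymptotic analysis of accelerated methods with inexact oracle under absolute error bound.
arXiv:2408.00720, 2024.

\bibitem{MAB}
P.~Machart, S.~Anthoine, and L.~Baldassarre.
Optimal computational trade-off of inexact proximal methods.
arXiv:1210.5034, 2012.

\bibitem{Pat}
M.~Patriksson.
A survey on the continuous nonlinear resource allocation problem.
\emph{European Journal of Operational Research}, 185(1):1--46, 2008.

\bibitem{SLB}
M.~Schmidt, N.~Le~Roux, and F.~Bach.
Convergence rates of inexact proximal-gradient methods for convex optimization.
In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{VG}
G.~Van Dessel and F.~Glineur.
Optimal inexactness schedules for tunable oracle-based methods.
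\emph{Optimization Methods and Software}, 39(3):664--698, 2024. arXiv:2309.07787.

\bibitem{VSBV}
S.~Villa, S.~Salzo, L.~Baldassarre, and A.~Verri.
Accelerated and inexact forward-backward algorithms.
\emph{SIAM Journal on Optimization}, 23(3):1607--1633, 2013.

\end{thebibliography}
\end{document}
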